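\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}

\title{A Short Proof of Fixed-Time Convergence under Non-vanishing Disturbances, with Corrected Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a corrected form of the theorem of Black, Garg and Panagou on Lyapunov functions that satisfy $\dot V\le -c_1V^{1+1/\mu}-c_2V^{1-1/\mu}+c_3$, with $c_1,c_2>0$ and $\mu>1$. Its three convergence times are values of one integral, and they follow from two lower bounds on the decay rate of $V^{1/\mu}$, one of which comes from a chord of a concave function. The theorem is false as printed. For $c_1\le c_2$, we obtain its sets and times after correcting a sign and an exponent in the large-disturbance case. For $c_1>c_2$, we also rescale one constant. We show that the statement fails if any of these corrections is omitted. Then, we deduce convergence for the associated quadratic program (QP) controller, when its slack is bounded and dominates the disturbance. We prove safety for a feasible QP with continuous slacks and a disturbance margin, and show that safety can fail without the margin.
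\end{abstract}

\section{Introduction}

Many control tasks require a system to arrive near a goal before a deadline without leaving a safe set. A common design encodes arrival by a control Lyapunov function (CLF) and safety by control barrier functions (CBFs), and computes the input from a quadratic program (QP) \cite{ames}. Fixed-time stability (FxTS) \cite{polyakov} supplies a deadline that is valid for all initial conditions.

For the exponents $1\pm1/\mu$, the authors in \cite{parsegov} obtain the settling time $\mu\pi/(2\sqrt{c_1c_2})$. The authors in \cite{gap,gp} admit an additional term linear in $V$, and integrate using the variable $V^{1/\mu}$. A non-vanishing disturbance contributes a constant $c_3$ instead. The usual treatment spends a fraction of the decay terms on canceling this constant (see \cite[Section 9.2]{khalil}, and \cite{jiang} for the fixed-time setting). That argument is short, but gives different estimates from those studied here; see Section~\ref{sec:compare}.

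Black, Garg and Panagou \cite[Theorem 2]{bgp} state an explicit set and convergence time for each of three ranges of $c_3$, and apply them to a QP controller \cite[Theorem 3]{bgp}. Their proof uses the theorem of \cite{polyakov} and a two-part integral lemma, which in turn rests on a lemma of \cite{gap}. In the middle range $0<c_3<2\sqrt{c_1c_2}$, it follows the trajectory only down to $V=1$, although the claimed level is $c_3/(2\sqrt{c_1c_2})<1$. This estimate remains in use, with $c_1=c_2$, in \cite[Corollary 1]{voltage}, and we know of no earlier complete proof of it.

In this paper, we replace this chain of results by one direct argument. We keep the variable $V^{1/\mu}$ from \cite{gap}, and the idea from \cite{bgp} of bounding $c_3$ by a multiple of $V$ when $V$ is large. The new step is a chord inequality for small $V$, which handles the middle range and the undisturbed case together. The printed theorem cannot be proved literally, because it is false. We correct a sign and an exponent in its large-disturbance case, and rescale one constant when $c_1>c_2$. The resulting statement covers all parameter values allowed in \cite{bgp}.

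Section II contains the theorem and its entire proof. Section III applies it to the QP. Section IV gives the counterexamples and compares the proof with earlier ones, and Section V concludes.

\section{Mathematical Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm, $L_fV=\frac{\partial V}{\partial x}f$, and $v_+=\max\{0,v\}$. We abbreviate $\{x \mid V(x)\le \ell\}$ to $\{V\le\ell\}$. Trajectories are locally absolutely continuous, and differential inequalities along them hold almost everywhere.

\subsection{Fixed-Time Convergence}

Let $f:\mathbb R^n\to\mathbb R^n$ be continuous, and consider
\begin{equation}\label{sys}
\dot x=f(x).
\end{equation}
We say that a set $D$ is \emph{reached within time $T$} if every maximal trajectory exists for all $t\ge0$ and lies in $D$ for all $t\ge T$. We study the inequality
\begin{equation}\label{ineq}
\dot V\le -c_1V^{1+\frac1\mu}-c_2V^{1-\frac1\mu}+c_3,
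\end{equation}
where $c_1,c_2>0$, $c_3\in\mathbb R$ and $\mu>1$. Define
\begin{gather*}
c=\sqrt{c_1c_2},\qquad \sigma=\sqrt{c_2/c_1},\\
\lambda=c_3\max\{1,\sigma^{-\mu}\},\qquad \gamma(z)=c_1z^2-\lambda z+c_2 .
\end{gather*}
In particular, $\lambda=c_3$ whenever $c_1\le c_2$.

\subsection{Robust FxT CLF}

The main result is the following form of \cite[Theorem 2]{bgp}.

\begin{Theorem}\label{main}
Let $V:\mathbb R^n\to\mathbb R$ be continuously differentiable, positive definite and proper. Suppose that \eqref{ineq} holds along \eqref{sys} wherever $V>0$, and fix $k>1$. Then $D$ is forward invariant and is reached within time $T$, where
\begin{align}
D&=\begin{cases}
\{V\le (kb)^\mu\}, & \lambda\ge 2c,\\
\{V\le \frac{c_3}{2c}\}, & 0<\lambda<2c,\\
\{V\le0\}, & \lambda\le0,
\end{cases}\label{D}\\
T&=\begin{cases}
\frac{\mu}{c_1(b-a)}\log\frac{kb-a}{kb-b}, & \lambda\ge2c,\\[2pt]
\frac{\mu}{c_1k_1}\left(\frac\pi2-\tan^{-1}k_2\right), & 0<\lambda<2c,\\[2pt]
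\frac{\mu\pi}{2c}, & \lambda\le0.
\end{cases}\label{T}
\end{align}
Here $a\le b$ are the roots of $\gamma$, $k_1=\frac{\sqrt{4c^2-\lambda^2}}{2c_1}$ and $k_2=-\frac{\lambda}{\sqrt{4c^2-\lambda^2}}$. If $a=b$, the first line of \eqref{T} means its limit $\frac{\mu}{c_1b(k-1)}$.
\end{Theorem}

\begin{proof}
A negative $c_3$ may be replaced by $0$ in \eqref{ineq}, and the third lines of \eqref{D} and \eqref{T} are the second lines at $c_3=\lambda=0$. So let $c_3\ge0$. Factoring $\gamma$, or completing its square, shows that $T=\tau(kb)$ if $\lambda\ge2c$ and $T=\tau(0)$ if $\lambda<2c$, where
\[
\tau(s)=\mu\int_s^\infty\frac{dz}{\gamma(z)}.
\]

Write $D=\{V\le z_0^\mu\}$ with $z_0\ge0$. Outside $D$, the variable $z=V^{1/\mu}$ satisfies
\[
\mu\dot z\le-P(z),\qquad P(z)=c_1z^2+c_2-c_3z^{1-\mu}.
\]
It suffices to show that
\begin{equation}\label{goal}
P>0\ \text{on }(z_0,\infty),\qquad \mu\int_{z_0}^\infty\frac{dz}{P(z)}\le T.
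\end{equation}
Indeed, $V$ then decreases outside $D$, so trajectories are bounded, exist for all $t\ge0$, and cannot leave $D$. Outside $D$, the quantity $\mu\int_{z_0}^{z}ds/P(s)$ lies in $(0,T)$ and has time derivative at most $-1$. Hence no trajectory stays outside $D$ throughout $[0,T]$.

Since $c_3\le\lambda\sigma^\mu$, we have
\begin{equation}\label{tail}
P(z)\ge\gamma(z)\qquad\text{for } z\ge\sigma .
\end{equation}
If $\lambda\ge2c$, then $z_0=kb>b\ge\sqrt{ab}=\sigma$, and \eqref{tail} already gives \eqref{goal}.

If $\lambda<2c$, then $\gamma>0$ and $z_0<\sigma$. Put $K=\gamma(\sigma)=(2c-\lambda)\sigma$. The function
\[
P(z)-c_1(\sigma-z)^2=2cz-c_3z^{1-\mu}
\]
is concave, vanishes at $z_0$, and is at least $K$ at $\sigma$ by \eqref{tail}. (For $c_3=0$ it is just $2cz$.) It lies above its chord, so $P\ge Q_{z_0}>0$ on $[z_0,\sigma]$, where
\[
Q_\xi(z)=c_1(\sigma-z)^2+K\,\frac{z-\xi}{\sigma-\xi},\qquad 0\le\xi<\sigma .
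\]
Substitute $w=\frac1{\sigma-z}-\frac1{\sigma-\xi}$, for which $dz=(\sigma-z)^2dw$ and $\frac{z-\xi}{\sigma-\xi}=(\sigma-z)w$. This gives
\begin{equation}\label{chord}
\int_\xi^\sigma\frac{dz}{Q_\xi(z)}
=\int_0^\infty\frac{dw}{c_1+Kw\left(w+\frac1{\sigma-\xi}\right)} .
\end{equation}
The right-hand side decreases in $\xi$, and $Q_0=\gamma$. Therefore $\int_{z_0}^\sigma dz/P\le\int_0^\sigma dz/\gamma$. Together with \eqref{tail}, this gives \eqref{goal}.
\end{proof}

\begin{Remark}\label{changes}
The statement printed in \cite{bgp} differs from \eqref{D}--\eqref{T} in three places:
\begin{enumerate}
\item its logarithm has the reciprocal argument;
\item its first set has $kb^\mu$ for $(kb)^\mu$, although the appendix of \cite{bgp} works with $(kb)^\mu$;
\item it takes $\lambda=c_3$ also when $c_1>c_2$.
\end{enumerate}
Section~\ref{sec:false} shows that each of these makes the statement false.
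\end{Remark}

\begin{Remark}
The estimates that the argument of \cite{bgp} does yield for $c_1>c_2$ are retained. With $\lambda=c_3>0$, we have $P\ge\gamma$ on $[1,\infty)$ for all $c_1,c_2$. By the criterion \eqref{goal}, the first case of Theorem~\ref{main} therefore holds with $\lambda=c_3$ whenever $kb\ge1$. Likewise, for $0<c_3<2c$, the set $\{V\le1\}$ is reached within time $\tau(1)$, the bound of \cite[Lemma 2(i)]{bgp}.
\end{Remark}

For equal gains, the same chord gives a time that is smaller and easier to use. Nothing else in the paper depends on this refinement, which is proved in the Appendix.

\begin{Corollary}\label{cor}
In Theorem~\ref{main}, let $c_1=c_2=c$ and $r=\frac{c_3}{2c}\in(0,1)$. Then $\{V\le r\}$ is reached within time $\frac{\mu\pi}{2c\sqrt{1-r}}$, which is less than the time in \eqref{T}.
\end{Corollary}

\subsection{Robust CBF}

For the application, consider the perturbed control system
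\begin{equation}\label{pert}
\dot x=f(x)+g(x)u+\phi(x),
\end{equation}
with $f,g$ continuous and $\|\phi(x)\|\le\|\phi\|_\infty<\infty$. We use a standard barrier condition with a worst-case margin (cf.\ \cite{ames,jankovic}).

\begin{Lemma}\label{cbf}
Let $h$ be continuously differentiable. Suppose that, along a trajectory of \eqref{pert} with $h(x(0))\ge0$,
\[
L_fh+L_gh\,u\ge-\delta(t)h+\|\phi\|_\infty\|\nabla h\|
\]
for a continuous function $\delta$. Then $h\ge0$ along this trajectory.
\end{Lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $\dot h\ge-\delta h$. Hence $h(x(t))\exp\int_0^t\delta(s)\,ds$ is non-decreasing.
\end{proof}

\section{Case Study: QP-based Control Synthesis}

Let $V,h_1,h_2$ be continuously differentiable. The goal set is $S_G=\{V\le0\}$, and the safe set is $S=\{h_1\ge0,\ h_2\ge0\}$. Fix $\alpha>0$, $\mu>1$, weights $p_1,p_2,p_3,q_1\ge0$ and a margin $\eta\ge0$. At each state, the controller solves
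\begin{subequations}\label{qp}
\begin{align}
&\min_{u,\delta_1,\delta_2,\delta_3}\ \tfrac12u^Tu+\textstyle\sum_{j=1}^3p_j\delta_j^2+q_1\delta_1\\
&\text{s.t.}\quad A_uu\le b_u,\\
&L_fV+L_gVu\le\delta_1-\alpha V_+^{1+\frac1\mu}-\alpha V_+^{1-\frac1\mu},\label{qpV}\\
&L_fh_i+L_gh_iu\ge-\delta_{i+1}h_i+\eta\|\nabla h_i\|,\label{qph}
\end{align}
\end{subequations}
where $i=1,2$. The QP of \cite{bgp} has this form, with $\eta=0$. The next result is the corrected form of \cite[Theorem 3]{bgp}.

\begin{Theorem}\label{qpthm}
Let $x(\cdot)$ be a trajectory of \eqref{pert} on $[0,t_f)$, $t_f\le\infty$, along which \eqref{qp} has a solution $(u^*,\delta_1^*,\delta_2^*,\delta_3^*)$ and $u=u^*$.
\begin{itemize}
\item[(i)] Suppose that $L_\phi V\le\delta_1^*$ and $2\delta_1^*\le c_3$ along the trajectory outside $S_G$, for a constant $c_3$. Then $x(t)\in D$ for $T\le t<t_f$, where $D$ and $T$ are given by \eqref{D}--\eqref{T} with $c_1=c_2=\alpha$ and $\lambda=c_3$.
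\item[(ii)] Suppose that $\eta\ge\|\phi\|_\infty$, that $x(0)\in S$, and that $\delta_2^*,\delta_3^*$ are continuous along the trajectory. Then $x(t)\in S$ for $0\le t<t_f$.
\end{itemize}
\end{Theorem}

\begin{proof}
Adding $L_\phi V\le\delta_1^*$ to \eqref{qpV} gives \eqref{ineq} wherever $V>0$. On the interval where a trajectory exists, the proof of Theorem~\ref{main} uses only this scalar inequality, so (i) follows. Part (ii) is Lemma~\ref{cbf} applied to \eqref{qph}.
\end{proof}

\begin{Remark}
Part (i) applies to the unmodified QP of \cite{bgp}, with $c_3=2\max\delta_1^*$. If $V$ has compact sublevel sets, its proof also excludes finite escape. Part (ii) is narrower than the safety claim of \cite{bgp}, which allows $\eta=0$ with $\phi\ne0$; see Section~\ref{sec:safety}. Feasibility of the QP with the margin is an assumption.
\end{Remark}

\section{Counterexamples and Discussion}

\subsection{The Printed Sets and Times}\label{sec:false}

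Let $F(v)=c_1v^{1+1/\mu}+c_2v^{1-1/\mu}$, $c_3>0$ and $\rho=F^{-1}(c_3)$. On $\mathbb R$, take
\[
V=x^2,\qquad f(x)=-\frac{(F(x^2)-c_3)_+}{2x},\qquad f(0)=0 .
\]
Then $\dot V=\min\{0,c_3-F(V)\}$, so \eqref{ineq} holds. The field $f$ is locally Lipschitz and vanishes on $\{V\le\rho\}$. By uniqueness, no trajectory enters this set from outside. We take the items of Remark~\ref{changes} in turn.

\emph{1) The sign.} For $a<b$, the printed time $\frac{\mu}{c_1(b-a)}\log\frac{kb-b}{kb-a}$ is negative.

\emph{2) The exponent.} In the example, $\mu\dot z\ge-(c_1z^2+c_2)$. The supremum of the times needed to enter $\{V\le kb^\mu\}$ is thus at least
\[
\mu\int_{k^{1/\mu}b}^\infty\frac{dz}{c_1z^2+c_2}.
\]
As $k\to\infty$, this has order $k^{-1/\mu}$, whereas $\tau(kb)=O(k^{-1})$. So the printed set fails for large $k$, even with the sign corrected. A valid time for it is obtained by using $k^{1/\mu}$ for $k$ in Theorem~\ref{main}.

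\emph{3) The constant $\lambda$.} Let $c_1>c_2$, so that $\sigma<1$, and suppose that we take $\lambda=c_3$. Note that $F(\sigma^\mu)=2c\sigma^\mu$. The value $c_3=2c\sigma^\mu$ falls in the second case and gives $c_3/(2c)=\rho$, so $D$ is never entered. An instance is $(c_1,c_2,c_3,\mu)=(4,1,1,2)$. The value $c_3=2c$ falls in the first case and gives $b=\sigma$ and $F(b^\mu)<c_3$. Then $(kb)^\mu<\rho$ for $k$ near $1$, and again $D$ is never entered. Thus \eqref{D}--\eqref{T} hold with $\lambda=c_3$ for all $c_3$ and $k$ if and only if $c_1\le c_2$.

\subsection{Safety without a Margin}\label{sec:safety}

Take $\dot x=u+\phi$ on $\mathbb R$ with $|u|\le1$ and $\phi\equiv2$. Let $V=x^2$, $h_1=h_2=1-x^2$, $\mu=2$, $\alpha=6$, $\eta=0$ and $p_j>0$. The input $u=0$ keeps the nominal system in $S=[-1,1]$.

First drop \eqref{qph}. The optimum then has $\delta_2^*=\delta_3^*=0$ and
\[
\delta_1^*=6|x|^3+6|x|+2xu^*\ge4|x|=\|\phi\|_\infty|V'(x)| .
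\]
The input $u^*$ minimizes, over $[-1,1]$, a strictly convex quadratic whose coefficients are continuous in $x$. It is therefore continuous. Also $xu^*\le0$, since otherwise $u=0$ would cost less. Hence \eqref{qph} holds, and this point solves the full QP.

The solution is continuous and meets the disturbance bound of \cite[Theorem 3]{bgp}. Yet $\dot x\ge1$, so every trajectory leaves $S$. Those hypotheses therefore do not imply safety for systems of the form \eqref{pert}. We make no safety claim for the particular vehicle model of \cite{bgp}.

\subsection{Comparison with Earlier Arguments}\label{sec:compare}

The proof of Theorem~\ref{main} needs no prior FxTS theorem and no integral lemma. It compares decay rates before integrating, so the initial value of $V$ never enters a formula. Its only estimates are \eqref{tail} and the chord comparison \eqref{chord}. The latter covers the part of the trajectory that is left untreated in \cite{bgp}.

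The cancellation argument of \cite{khalil,jiang} uses $c_3\le\theta F(V)$ for $V\ge\ell$, where $\theta=c_3/F(\ell)<1$. It multiplies the undisturbed time by $(1-\theta)^{-1}$. For $c_1=c_2$ and $\ell=c_3/(2c)\in(0,1)$, we have $\theta=1/\cosh(\mu^{-1}\log\ell)$, so this factor grows like $\mu^2$. The ratio of the second line of \eqref{T} to the third is independent of $\mu$. That argument therefore does not give Theorem~\ref{main}.

\section{Conclusion}

We proved a corrected form of the robust fixed-time theorem of \cite{bgp}, for all $c_1,c_2>0$, $c_3\in\mathbb R$ and $\mu>1$, by comparison with a single integral. When $c_1\le c_2$ and $c_3<2\sqrt{c_1c_2}$, which includes the regime targeted by the controller design in \cite{bgp}, the printed sets and times hold exactly as stated. Convergence under the QP follows when the slack is bounded and dominates the disturbance, while our safety guarantee requires a margin in the barrier constraints. Keeping those tightened constraints feasible under input bounds is a separate design problem.

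\appendices
\section{Proof of Corollary \ref{cor}}

\begin{proof}
Here $\sigma=1$, $K=2c(1-r)$ and $z_0=r^{1/\mu}\ge r$, so $K/(1-z_0)\ge2c$. By \eqref{chord}, $\int_{z_0}^1dz/P\le J/c$, where
\[
J=\int_0^\infty\frac{dw}{1+2w+2(1-r)w^2}.
\]
For $z\ge1$ we have $P(z)\ge c(z^2+1-2r)$, and the substitution $z=1+1/w$ gives $\int_1^\infty dz/P\le J/c$ as well. With $\beta=\sqrt{1-r}<1$,
\[
J\le\int_0^\infty\frac{dw}{1+2\beta w+2\beta^2w^2}=\frac{\pi}{4\beta}.
\]
Thus \eqref{goal} holds with $T$ replaced by $\mu\pi/(2c\beta)$. The time in \eqref{T} equals
\[
\frac{\mu}{c}\,\frac{\pi/2+\sin^{-1}r}{\sqrt{1-r^2}},
\]
which is larger because $\frac\pi2\sqrt{1+r}\le\frac\pi2+\frac\pi4r<\frac\pi2+\sin^{-1}r$.
\end{proof}

\end{document}
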